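# Robust regularized learning without the local Bernstein condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chinot (2019) bounded the error of regularized empirical risk minimizers (RERM) and minmax median-of-means (MOM) estimators for Lipschitz convex losses under a local Bernstein condition. The constant in that condition acts as a noise level, but it also depends on the design and on the size of the oracle, and it can grow polynomially with the sample size. We introduce a minmax MOM estimator in which the loss difference between two candidates is weighted by their pointwise distance. Our general theorem holds for any nonnegative convex penalty and contains Chinot's bound, up to numerical constants. When the oracle minimizes the conditional risk, it replaces the Bernstein condition by a condition on the noise alone. We apply it to the elastic net and to kernel methods. For kernel regression with Cauchy noise we obtain the minimax rate jointly in the sample size, signal strength, noise scale, confidence and number of outliers. For unbounded kernels, this rate is polynomially faster than both the earlier guarantee and the error of the optimally tuned RERM with the absolute loss.

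**Keywords:** regularized learning, Bernstein condition, median-of-means, kernel methods, minimax rates.

## 1. Introduction

Let $Y=f^*(X)+W$, where $X\sim\mu$ and $f^*$ belongs to a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ with $\|f^*\|_{\mathcal H_K}\le\rho$. Suppose that the integral operator of $K$ on $L_2(\mu)$ has eigenvalues $\lambda_k\le k^{-1/p}$, with $0<p<1$. For bounded kernels and light-tailed noise, the optimal squared $L_2(\mu)$-error from $N$ observations decays like $N^{-1/(1+p)}$ [8]. Chinot [10] showed that the absolute loss preserves this exponent under Cauchy noise.

His argument needs a lower bound on the noise density over the whole range of the candidate functions. For standard Cauchy noise and $\rho\ge1$, the resulting bound carries a factor of order at least $\rho^{(4+2p)/(1+p)}$. For unbounded kernels, his general theorem loses in the exponent of $N$. Both losses can be avoided.

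**Theorem 1 (Informal).** *Let $W$ be Cauchy with scale $b\le\rho$, and let $\mathbb EK(X,X)^{q/2}\le1$ for some $q\in(2,\infty]$, where $q=\infty$ means $K(X,X)\le1$. Let an adversary replace $|\mathcal O|$ observations. If $t\ge3\vee\log N$ and $t+|\mathcal O|\le cN$, the worst-case squared error that can be guaranteed with probability $1-e^{-t}$ is, up to factors depending only on $p$,*
$$\rho^{\frac{2p}{1+p}}\Big(\frac{b^2}N\Big)^{\frac1{1+p}}+\rho^2\Big(\frac{t+|\mathcal O|}N\Big)^{1-\frac2q}.$$
*It is attained by an estimator that does not know $\mu$.*

To measure the gain, take $b=1$, a fixed $\rho\ge1$, no outliers and $N$ large. Put $s=2/(q-2)$ and suppose $s<p$. Section 4.2 proves the following worst-case orders.

| | Squared error | Exponent of $1/N$ for $p=1/2$, $q=8$ |
|---|---|---|
| Best bound obtainable from [10, Theorem 4] | at least $\rho^2N^{-1/(1+p+s)}$ | $6/11$ |
| RERM, absolute loss, best $\lambda$ in hindsight | at least $\rho^2(\rho^{2-p}N)^{-1/(1+p+ps/2)}$ | $12/19$ |
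| This paper, and the minimax rate | $\rho^2(\rho^2N)^{-1/(1+p)}$ | $2/3$ |

Theorem 1 comes from a result on general regularized problems. Let $(X,Y)\sim P$ take values in $\mathcal X\times\mathcal Y$, let $F$ be a class of square-integrable functions on $\mathcal X$, and write $\ell_f(x,y)=\ell(f(x),y)$. An *oracle* is a function $f^*\in F$ such that the excess loss $\mathcal L_f=\ell_f-\ell_{f^*}$ satisfies $P\mathcal L_f\ge0$ for all $f\in F$. We fix one and work under three standing assumptions.

**Assumption 1.** The class $F$ and the penalty $\phi:F\to[0,\infty)$ are convex.

**Assumption 2.** For every $y$, the function $\ell(\cdot,y)$ is convex and $L$-Lipschitz on $\mathbb R$.

**Assumption 3.** The clean data $Z_i=(X_i,Y_i)$, $i\le N$, are i.i.d. with law $P$. An adversary who sees them replaces at most $|\mathcal O|$ of them by arbitrary values.

The two general results of [10], Theorems 2 and 4 there, also assume the *local Bernstein condition* of [12]. It asks that $\|f-f^*\|_{L_2}^2\le AP\mathcal L_f$ for functions of moderate penalty at distance $r$ from $f^*$. The error $r$ then solves an equation of the form $r^2\asymp AL\times\text{complexity}(r)$.

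A Lipschitz loss grows only linearly. If $f-f^*=M\mathbf 1_E$, then $P\mathcal L_f\le LM\mu(E)$, so the condition forces $AL\ge M$. A single tall and narrow function in the class thus inflates the factor in front of the whole complexity, however small the noise is.

Our remedy is to multiply $\ell_f-\ell_g$ by $1+|f-g|/b$, where $b$ is the scale of the noise. This restores quadratic growth while keeping $Y$ inside a Lipschitz function. The height $M$ then enters only through terms that do not multiply the usual complexity.

Bernstein conditions are also assumed in [1, 11, 13]. Under a purely local condition on the noise, known bounds concern weaker distances such as $\mathbb E\min(|h|,h^2)$ [20], use bounded outputs [25], or need a well-spread design [14]. The recent procedures of [5, 22] reach Gaussian complexities for heavy-tailed classes. They assume an $L_4$–$L_2$ equivalence and approximate knowledge of the $L_2$ metric, and for general losses [22] also assumes a Bernstein condition.

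The closest work in spirit is that of Chen, Koehler, Moitra and Yau [9]. They separate the noise level from the range of the predictions in linear and kernel regression with Huber-contaminated labels, and show that convex M-estimators cannot do so. Their algorithm runs in polynomial time. Their noise model is different, and at a fixed contamination level their bound contains a non-vanishing term and a term of order $\rho^2N^{-1/2}$, up to a logarithm.

We build on MOM tournaments [19], their minmax form [17] and the homogeneity argument of [10, 12]. Pairwise statistics that are not differences of a contrast are used in [3, 4]. The separation of a noise term from a quadratic term is familiar for least squares [21].

The **contributions of this paper** are as follows.

- A general bound for weighted minmax MOM estimators, with the bound of [10, Theorem 4] as a special case.
- A version in which a pointwise condition on the noise replaces the Bernstein condition, with no small-ball or norm equivalence assumption.
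- Rates for the elastic net and for kernel methods, with lower bounds.
- A proof that the kernel rates are out of reach of the earlier theorem and of the RERM with the absolute loss.

Sections 2 and 3 contain the general results and Section 4 the applications. The proofs are in Appendices A–D.

**Notations.** We write $\|\cdot\|$ for the $L_2$ norm and $h_f=f-f^*$. The $\varepsilon_i$ are independent Rademacher variables. The letters $c,C$ denote positive absolute constants unless a dependence is indicated. As usual, suprema are assumed measurable. We use symmetrization, the bounded differences inequality, and the contraction principle [18] in the form $\mathbb E\sup_t\sum_i\varepsilon_i\varphi_i(t_i)\le\mathbb E\sup_t\sum_i\varepsilon_it_i$ for 1-Lipschitz functions $\varphi_i$.

## 2. Weighted minmax MOM estimators

Split the indices into $S$ blocks $B_1,\dots,B_S$ of equal size. If $S$ does not divide $N$, first discard fewer than half of the data. Let $\mathrm{MOM}_S(\psi)$ be a median of the $S$ block means of $\psi$ on the observed data.

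Fix a measurable set $\mathcal X_0\subset\mathcal X$ and positive numbers $A,b,r,\rho$ with $b\le AL$. Put $\theta=r^2/(40A)$ and $\lambda=\theta/\rho^2$. For $f,g\in F$, define
$$\Delta_{f,g}=\Big(1+\frac{|f-g|}b\mathbf 1_{\mathcal X_0}\Big)(\ell_f-\ell_g)-\frac{(f-g)^2}{2A}\mathbf 1_{\mathcal X_0},$$
$$T(f)=\sup_{g\in F}\Big\{\mathrm{MOM}_S(\Delta_{f,g})+\lambda\big(\phi^2(f)-\phi^2(g)\big)\Big\}.$$
The **weighted minmax MOM estimator** is any $\hat f\in F$ with $T(\hat f)\le\inf_FT+\theta$.

Write $\bar h_f=h_f\mathbf 1_{\mathcal X_0}$ and $F_\rho=\{f\in F:\phi(f)\le3\rho\}$. We localize with the sets
$$F^{(1)}=\{f\in F_\rho:\|h_f\|\le r\}\quad\subset\quad F^{(2)}=\{f\in F_\rho:\|\bar h_f\|\le r\}.$$

**Definition 1.** The complexity of a class $\Psi$ of functions is
$$\mathfrak C(\Psi)=\mathbb E\sup_{\psi\in\Psi}\frac1N\sum_{i=1}^N\varepsilon_i\psi(Z_i)+\sqrt{\frac SN}\,\sup_{\psi\in\Psi}\|\psi\|.$$
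We set $\mathfrak C_1=\mathfrak C(\{h_f:f\in F^{(1)}\})$ and $\mathfrak C_2=\mathfrak C(\{\bar h_f|\bar h_f|:f\in F^{(2)}\})$.

**Assumption 4.** Let $\mathcal W_f=|\bar h_f|\mathcal L_f/b$. For every $f\in F_\rho$:

- (a) $P\mathcal W_f\ge0$ and $\|\bar h_f\|^2\le AP(\mathcal L_f+\mathcal W_f)$;
- (b) if $\|h_f\|=r$, then $r^2\le AP\mathcal L_f+2\|\bar h_f\|^2$.

If $\mathcal X_0=\emptyset$, then (a) is automatic and (b) is the local Bernstein condition. If $\mathcal X_0=\mathcal X$, then (b) is automatic. Section 3 derives (a) from a property of the noise, for every design and every $\mathcal X_0$.

**Theorem 2.** *Let $c_0=20480$. Suppose that Assumptions 1–4 hold, that $\rho\ge\phi(f^*)$ and $S\ge8|\mathcal O|$, and that*
$$r^2\ge c_0AL\big(\mathfrak C_1+\mathfrak C_2/b\big).\tag{1}$$
*Then, with probability at least $1-3e^{-S/128}$, we have $T(f^*)\le3\theta$, and every $f\in F$ with $T(f)\le4\theta$ satisfies*
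$$\|f-f^*\|\le r,\qquad P\mathcal L_f\le r^2/A,\qquad\phi(f)\le3\rho.$$
*In particular, these bounds hold for $\hat f$.*

**Remark 1 (Comparison with [10]).** Take $\mathcal X_0=\emptyset$ and $\rho=\phi(f^*)$. Then $\mathfrak C_2=0$ and $\hat f$ is the usual minmax MOM estimator with penalty $\phi^2$. Up to numerical constants, (1) is the condition defining the radius in [10, Theorem 4].

That paper also assumes that $\phi$ is even and that $\phi(f+g)\le\eta(\phi(f)+\phi(g))$. In that case $F_\rho\subset\{f:\phi(f-f^*)\le4\eta\phi(f^*)\}$, which lies inside its localization set. So for i.i.d. informative data we recover its bound, under fewer assumptions on $\phi$.

By convexity, the hypotheses remain true when $(r,A)$ is replaced by $(ar,aA)$ with $a\ge1$. This gives the same linear growth of the error in $\lambda$ as in [10]. For sub-Gaussian classes, bounding the Rademacher average by the Gaussian mean width gives the rate of [10, Theorem 2].

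**Remark 2 (Unknown $\phi(f^*)$).** Lepski's method applies as in [10]. Take $\rho_1<\dots<\rho_J$ with $\rho_J\ge\phi(f^*)$, and suppose that the hypotheses hold at each level with $\rho_j\ge\phi(f^*)$. Let $j^*$ be the first such level. Choose $\tilde f\in\bigcap_{j\ge k}\{T_j\le4\theta_j\}$ for the smallest $k$ that makes this set nonempty. With probability at least $1-3Je^{-S/128}$, the intersection for $k=j^*$ contains $f^*$, and $\tilde f$ satisfies the bounds of level $j^*$.

**Sketch of the proof.** Two features of the weighted statistic obstruct the argument of [10].

First, its two parts scale differently along rays from $f^*$, and neither need have a large mean on the sphere of radius $r$. To show that no opponent beats $f^*$, we give each part half of the quadratic correction and project the two parts onto different spheres.

Second, this correction prevents us from rejecting a distant $f$ by comparing it with $f^*$ and rescaling. We compare $f$ instead with the point reached by a short step from $f$ towards $f^*$. Increments of a convex function increase along a line, so $f$ loses this comparison by at least as much as the projection of $f$ loses against $f^*$. Only local classes then need stochastic control.

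## 3. Removing the Bernstein condition

Let $R_x(u)=\mathbb E[\ell(f^*(x)+u,Y)-\ell(f^*(x),Y)\mid X=x]$.

**Assumption 5.** For $\mu$-almost every $x$, $R_x(u)\ge u^2/A$ whenever $|u|\le b$.

This assumption involves neither the size of the class nor the law of the design. It implies $b\le AL$. We call $\sigma=AL$ the noise level and put $\kappa=\sigma/b\ge1$. Here are three examples with $Y=f^*(X)+W$, where $W$ may depend on $X$.

- **Absolute loss.** Suppose that, given $X$, the noise has median zero and density at least $\gamma$ on $[-b,b]$. Since $R_x(u)=\int_0^u(2\mathbb P(W\le v\mid X=x)-1)\,dv$, we may take $A=1/\gamma$.
- **Cauchy noise of scale $b$.** The previous example gives $\sigma=2\pi b$ and $\kappa=2\pi$.
- **Huber loss with parameter $2b$.** Suppose that $W$ is conditionally symmetric and $\mathbb P(|W|\le b\mid X)\ge\gamma$. Then $R_x'(0)=0$ and $R_x''\ge\gamma$ on $[-b,b]$, so we may take $A=2/\gamma$.

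The next assumption is used only to make $\mathfrak C_2$ explicit. The estimator does not use the function $\Phi$.

**Assumption 6.** We have $|\bar h_f|\le M$ for all $f\in F_\rho$, and there is $\Phi:F_\rho\to[0,D^2]$ such that
$$\Phi\Big(\frac{f+g}2\Big)\le\frac{\Phi(f)+\Phi(g)}2-\frac18\sup_{x\in\mathcal X_0}|f(x)-g(x)|^2\qquad(f,g\in F_\rho).$$

**Theorem 3.** *Suppose that Assumptions 1–3 and 5 hold, that $\rho\ge\phi(f^*)$ and that $S\ge8|\mathcal O|$. Put $\tau=\sup_{f\in F_\rho}\|h_f\mathbf 1_{\mathcal X\setminus\mathcal X_0}\|$. The conclusion of Theorem 2 holds whenever*
$$r^2\ge\max\{c_0(\sigma\mathfrak C_1+\kappa\mathfrak C_2),\ 2\tau^2\}.\tag{2}$$
*Under Assumption 6, it holds whenever*
$$r^2\ge C\Big(\sigma\mathfrak C_1+\kappa^2\,\frac{D^2\log(eN)+M^2S}N+\tau^2\Big).\tag{3}$$

For comparison, let $\mathcal X_0=\mathcal X$ and $M\ge b$. Assumption 5 then yields the local Bernstein condition with constant $AM/b$, so [10] leads to the equation $r^2\asymp\kappa M\mathfrak C_1$. In (3), the factor $\kappa M$ is replaced by $\sigma=\kappa b$.

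## 4. Applications

To apply Theorem 3, one chooses $\mathcal X_0$, bounds the usual localized Rademacher average, and exhibits a function $\Phi$.

### 4.1 Application to the elastic net

Let $\mathcal X=[-1,1]^d$ with $d\ge3$, and $F=\{\langle t,\cdot\rangle:t\in\mathbb R^d\}$. Let $\phi(t)=(1-\alpha)\|t\|_1+\alpha\|t\|_2^2$ with $0\le\alpha<1$. The law of $X$ on the cube is arbitrary. The corresponding results in [10] use isotropy and a norm equivalence.

**Theorem 4.** *Suppose that Assumptions 2, 3 and 5 hold, that $\rho\ge\phi(t^*)$ and that $S\ge8|\mathcal O|$. Put $R=\rho/(1-\alpha)$. The conclusion of Theorem 2 holds with $\mathcal X_0=\mathcal X$ and*
$$r^2=C\Big(\sigma R\sqrt{\frac{\log d}N}+\frac{\sigma^2S}N+\kappa^2R^2\,\frac{\log d\,\log(eN)+S}N\Big).$$

The first term is the familiar high-dimensional rate for Gaussian noise of level $\sigma$ [26]. With the Bernstein constant from the end of Section 3, it would be $\kappa R^2\sqrt{(\log d)/N}$ for $R\ge b$. Both logarithms in the last term are needed, even when $\sigma$ is arbitrarily small.

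**Proposition 1.** *Let $N$ be large enough, let $d$ be a power of two with $N^2\le d\le2^{\sqrt N}$, and let $b,R>0$. There are a design on $\{-1,1\}^d$ and an independent symmetric noise, satisfying Assumption 5 for the absolute loss with $\kappa=6$, with the following property. Every estimator has, for some $\|t^*\|_1\le R$, squared error at least $cR^2\log d\,\log N/N$ with probability at least $1/2$.*

### 4.2 Application to RKHS

For $0<p<1$ and $2<q\le\infty$, let $\mathcal K(p,q)$ be the set of pairs $(K,\mu)$ such that $K$ is measurable, $\mathcal H_K$ is separable, $\lambda_k\le k^{-1/p}$ for all $k$, and $\|K(X,X)^{1/2}\|_{L_q}\le1$. We take $F=\mathcal H_K$ and $\phi=\|\cdot\|_{\mathcal H_K}$, so the penalty is the usual squared norm.

**Theorem 5.** *Let $(K,\mu)\in\mathcal K(p,q)$. Suppose that Assumptions 2, 3 and 5 hold, that $\|f^*\|_{\mathcal H_K}\le\rho$ and that $S\ge8|\mathcal O|$. Put*
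$$\delta=\frac{\kappa^2(S+\log N)}N,\qquad\mathcal X_0=\{x:K(x,x)\le\delta^{-2/q}\}.$$
*The conclusion of Theorem 2 holds with*
$$r^2=C_p\Big(\rho^{\frac{2p}{1+p}}\Big(\frac{\sigma^2}N\Big)^{\frac1{1+p}}+\frac{\sigma^2S}N+\rho^2\delta^{1-\frac2q}\Big).$$
*If instead $\|f^*\|_{\mathcal H_K}=a\rho$ with $a>1$, the same estimator satisfies $\|\hat f-f^*\|\le ar$ with the same probability.*

**Theorem 6.** *Let $W$ be Cauchy with scale $b\le\rho$ and independent of $X$. Let $t\ge3$ and $t+|\mathcal O|\le N$. There is $(K,\mu)\in\mathcal K(p,q)$ with the following property. For every estimator $\tilde f$, there are $f^*$ with $\|f^*\|_{\mathcal H_K}\le\rho$ and an adversary such that, with probability larger than $e^{-t}$,*
$$\|\tilde f-f^*\|^2\ge c_p\Big(\rho^{\frac{2p}{1+p}}\Big(\frac{b^2}N\Big)^{\frac1{1+p}}+\rho^2\Big(\frac{t+|\mathcal O|}N\Big)^{1-\frac2q}\Big).$$

Theorem 1 follows from these two results with $S=\lceil128(t+2)\rceil+8|\mathcal O|$. Indeed $\kappa=2\pi$, and the term $\sigma^2S/N$ is absorbed by the last one because $b\le\rho$.

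The next theorem gives the first two lines of the table in Section 1. As usual for worst-case bounds, the examples depend on $N$.

**Theorem 7.** *Consider the absolute loss, independent standard Cauchy noise and no outliers. Fix $\rho\ge1$ and $p,q$ such that $s=2/(q-2)<p$. There is $c=c(p,q)>0$ such that, for $N$ large enough, each statement below holds for some $(K,\mu)\in\mathcal K(p,q)$ and some $f^*$ with $\|f^*\|_{\mathcal H_K}=\rho$.*

*(a) Let $A,r>0$ and $H=\{h:\|h\|_{\mathcal H_K}\le\rho,\ \|h\|\le r\}$. Suppose that $r^2\le AP\mathcal L_{f^*+h}$ for all $h\in H$ with $\|h\|=r$, and that*
$$A\,\mathbb E\sup_{h\in H}\frac1N\sum_i\varepsilon_ih(X_i)\le r^2.$$
*Then $r^2\ge c\rho^2N^{-1/(1+p+s)}$.*

*(b) Let $\hat f_\lambda$ minimize $\frac1N\sum_i|Y_i-f(X_i)|+\lambda\|f\|_{\mathcal H_K}^2$. With probability at least $c$,*
$$\inf_{\lambda>0}\|\hat f_\lambda-f^*\|^2\ge c\rho^2(\rho^{2-p}N)^{-1/(1+p+ps/2)}.$$

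The hypotheses of [10, Theorem 4] imply those of (a). Hence no sharper verification of the Bernstein condition could give Theorem 5.

## 5. Conclusion

Weighting each comparison by the pointwise distance between the two candidates separates the noise level from the geometry of the design, which the Bernstein constant merges. This extends the general bound of [10] and gives the minimax rate for kernel regression with Cauchy noise.

The result has limits. Theorem 2 allows misspecified models, but the improved rates use Assumption 5, under which $f^*$ minimizes the conditional risk. This is the case in the additive-noise examples of [10]. The estimator needs admissible values of $A$ and $b$, and we give no efficient algorithm for it. We do not claim that the dependence on $\kappa$ is optimal. Finally, when $t+|\mathcal O|<\log N$, the last terms of Theorems 5 and 6 differ by a logarithmic factor.

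## Appendix A. Proof of Theorem 2

For $f\in F$, put
$$U_f=\mathcal L_f+\frac{\bar h_f^2}{4A},\qquad V_f=\mathcal W_f+\frac{\bar h_f^2}{4A},\qquad G_f=\Delta_{f,f^*}=\mathcal L_f+\mathcal W_f-\frac{\bar h_f^2}{2A}.$$
Note that $-\Delta_{f^*,f}=U_f+V_f$. Let $P_B$ denote the mean of the clean data over a block $B$. Consider the three classes
$$\{U_f:f\in F^{(1)}\},\qquad\{V_f:f\in F^{(2)}\},\qquad\{G_f:f\in F^{(1)}\}.\tag{4}$$
Let $\Omega$ be the event that every $\psi$ in these classes satisfies $P_B\psi\ge P\psi-\theta$ on all but at most $S/8$ blocks. We first prove the conclusion on $\Omega$, and then bound $\mathbb P(\Omega)$.

### A.1 Deterministic argument

Let $f\in F_\rho$ and $z=P(\mathcal L_f+\mathcal W_f)$. Assumption 4(a) gives $z\ge P\mathcal L_f$ and $z\ge\|\bar h_f\|^2/A$. Therefore
$$PU_f\ge0,\qquad PV_f\ge\frac{\|\bar h_f\|^2}{4A},\qquad PG_f\ge\frac z2\ge\frac{P\mathcal L_f}2\ge0.\tag{5}$$
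If also $\|h_f\|=r$, Assumption 4(b) gives $r^2\le8A\,PU_f$ and $r^2\le3Az$. In that case
$$PU_f\ge\frac{r^2}{8A}\ge\theta,\qquad PG_f\ge\frac{r^2}{6A}>6\theta.\tag{6}$$

For $f\in F$ and $a\ge1$, let $f_a=f^*+h_f/a\in F$. By convexity $\phi(f_a)\le\rho+\phi(f)/a$, so $f_a\in F_\rho$ when $a\ge\phi(f)/(2\rho)$. Convexity of the loss gives $\mathcal L_f\ge a\mathcal L_{f_a}$. Hence, pointwise,
$$U_f\ge aU_{f_a},\qquad V_f\ge a^2V_{f_a}.\tag{7}$$

**Lemma 1.** *On $\Omega$, $T(f^*)\le3\theta$.*

*Proof.* Fix $g\in F$ and set
$$m=1\vee\frac{\phi(g)}{2\rho},\qquad a_1=m\vee\frac{\|h_g\|}r,\qquad a_2=m\vee\frac{\|\bar h_g\|}r.$$
Then $g_{a_1}\in F^{(1)}$ and $g_{a_2}\in F^{(2)}$. At most $S/8$ blocks contain an outlier. By (7), at least $5S/8$ blocks are uncorrupted and satisfy both
$$P_BU_g\ge a_1(PU_{g_{a_1}}-\theta),\qquad P_BV_g\ge a_2^2(PV_{g_{a_2}}-\theta).$$

If $a_1>m$, then $\|h_{g_{a_1}}\|=r$ and the first bound is nonnegative by (6). Otherwise it is at least $-m\theta$ by (5). If $a_2>m$, then $\|\bar h_{g_{a_2}}\|=r$ and the second bound is nonnegative by (5). Otherwise it is at least $-m^2\theta$. Thus
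$$\mathrm{MOM}_S(\Delta_{f^*,g})\le2m^2\theta\le2\theta+\lambda\phi^2(g).$$
Since $\lambda\phi^2(f^*)\le\theta$, the lemma follows. ∎

**Lemma 2.** *On $\Omega$, if $T(f)\le4\theta$, then $\phi(f)\le3\rho$, $\|h_f\|<r$ and $P\mathcal L_f\le12\theta$.*

*Proof.* Let $a\ge1$ be such that $f_a\in F^{(1)}$. Take the opponent $g=f-h_f/a\in F$, so that $f-g=f_a-f^*$. For fixed $(x,y)$, the function $\varphi(v)=\ell(f^*(x)+vh_f(x),y)$ is convex. Hence
$$\varphi(1)-\varphi(1-1/a)\ge\varphi(1/a)-\varphi(0).$$
The pairs $(f,g)$ and $(f_a,f^*)$ have the same weight and the same quadratic correction. Therefore $\Delta_{f,g}\ge G_{f_a}$ pointwise.

Convexity of $\phi^2$ gives $\phi^2(f)-\phi^2(g)\ge(\phi^2(f)-\rho^2)/a$. At least $3S/4$ blocks are uncorrupted and satisfy $P_BG_{f_a}\ge PG_{f_a}-\theta$. It follows that
$$T(f)\ge PG_{f_a}-\theta+\frac\theta a\Big(\frac{\phi^2(f)}{\rho^2}-1\Big)\ge PG_{f_a}-2\theta.\tag{8}$$
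By (6), (8) and $T(f)\le4\theta$,
$$\text{no }a\ge1\text{ satisfies both }f_a\in F_\rho\text{ and }\|h_{f_a}\|=r.\tag{9}$$

Suppose that $\phi(f)>3\rho$, and take $a=\max\{\|h_f\|/r,\ \phi(f)/(2\rho)\}>3/2$. Then $f_a\in F^{(1)}$, and (9) forces $a=\phi(f)/(2\rho)$. Now (5) and (8) give $T(f)\ge\theta(4a-1/a-1)>4\theta$, a contradiction.

So $f\in F_\rho$, and by convexity $f_a\in F_\rho$ for all $a\ge1$. Then (9) gives $\|h_f\|<r$. Finally, (8) with $a=1$ gives $PG_f\le6\theta$, and (5) gives $P\mathcal L_f\le12\theta$. ∎

### A.2 Control of the stochastic event

The next lemma is a one-sided form of the standard MOM argument [17, 19].

**Lemma 3.** *Suppose that $\mathfrak C(\Psi)\le\theta/256$. With probability at least $1-e^{-S/128}$, every $\psi\in\Psi$ satisfies $P_B\psi\ge P\psi-\theta$ on all but at most $S/8$ blocks.*

*Proof.* Let $\chi(v)=\min\{1,(2v/\theta-1)_+\}$. This function is $(2/\theta)$-Lipschitz and lies between $\mathbf 1\{v>\theta\}$ and $\mathbf 1\{v>\theta/2\}$. Put $\xi_k(\psi)=(P-P_{B_k})\psi$. Chebyshev's inequality gives
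$$\mathbb E\chi(\xi_k(\psi))\le\frac{4S\|\psi\|^2}{N\theta^2}\le\frac1{32}.$$
Let $\Gamma=\sup_\psi\frac1S\sum_k[\chi(\xi_k(\psi))-\mathbb E\chi(\xi_k(\psi))]$. Symmetrizing over blocks, contracting, and then symmetrizing over observations gives
$$\mathbb E\Gamma\le\frac4\theta\,\mathbb E\sup_\psi\frac1S\sum_k\varepsilon_k\xi_k(\psi)\le\frac8\theta\,\mathbb E\sup_\psi\frac1N\sum_i\varepsilon_i\psi(Z_i)\le\frac1{32}.$$
Changing one block changes $\Gamma$ by at most $1/S$. So $\Gamma\le1/32+1/16$ with probability at least $1-e^{-S/128}$. On that event, $\frac1S\sum_k\chi(\xi_k(\psi))\le1/8$ for every $\psi$. ∎

It remains to bound the complexities of the classes (4). Fix $(x,y)$ with $x\in\mathcal X_0$, and let $l(u)=\ell(f^*(x)+u,y)-\ell(f^*(x),y)$. Almost everywhere, the derivative of $|u|l(u)$ is at most $2L|u|$ in absolute value, while that of $u|u|$ equals $2|u|$. Hence $|u|l(u)$ is an $L$-Lipschitz function of $u|u|$. Also, $u^2$ is a 1-Lipschitz function of $u|u|$.

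Since $b\le AL$, each of $U_f-\mathcal L_f$, $V_f$ and $G_f-\mathcal L_f$ is, at each point, a $(2L/b)$-Lipschitz function of $\bar h_f|\bar h_f|$ that vanishes at zero. Likewise $\mathcal L_f$ is an $L$-Lipschitz function of $h_f$ that vanishes at zero. By contraction and (1), each class in (4) has complexity at most
$$L\mathfrak C_1+\frac{2L}b\mathfrak C_2\le\frac{2r^2}{c_0A}=\frac\theta{256}.$$
Lemma 3 gives $\mathbb P(\Omega)\ge1-3e^{-S/128}$. Lemmas 1 and 2 complete the proof. ∎

## Appendix B. Proof of Theorem 3

The function $R_x$ is convex and $R_x(0)=0$. Assumption 5 therefore gives $R_x(u)\ge b|u|/A$ for $|u|\ge b$. Consequently, for all real $u$,
$$R_x(u)\ge0,\qquad(1+|u|/b)R_x(u)\ge u^2/A.$$
Taking $u=h_f(x)$ and integrating gives Assumption 4(a). If $\|h_f\|=r$ and $r^2\ge2\tau^2$, then $\|\bar h_f\|^2\ge r^2/2$, which gives Assumption 4(b). Since (2) implies (1), the first claim follows.

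Now suppose that Assumption 6 holds, and let
$$E=\mathbb E\sup_{f\in F^{(2)}}\frac1N\sum_i\varepsilon_i(\bar h_f|\bar h_f|)(X_i).$$
Given the design, the set $H=\{(\bar h_f(X_i))_{i\le N}:f\in F_\rho\}$ is convex and contains $0$. Assign to each $v\in H$ the infimum of $\Phi$ over the functions that map to $v$. The resulting function satisfies the hypothesis of Lemma 4 in Appendix D. Integrating the tail bound of that lemma and using Jensen's inequality, we get
$$E\le\zeta\Big(\mathbb E\sup_{f\in F^{(2)}}\frac1N\sum_i\bar h_f^2(X_i)\Big)^{1/2},\qquad\zeta=CD\sqrt{\frac{\log(eN)}N}.$$
By symmetrization and contraction, the expectation on the right is at most $r^2+2E$. As $E\le M^2$ is finite, solving the quadratic inequality gives $E\le\zeta r+2\zeta^2$. Moreover $\|\bar h_f^2\|\le Mr$ on $F^{(2)}$. Therefore
$$\mathfrak C_2\le\zeta r+2\zeta^2+Mr\sqrt{S/N}.$$
Since $\kappa\ge1$, condition (3) with a large enough constant implies (2). ∎

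## Appendix C. Proofs for the applications

### C.1 Proof of Theorem 4

On $F_\rho$ we have $\|t\|_1\le3R$ and $\|t-t^*\|_1\le4R$. So we may take $M=4R$ and $\tau=0$. The maximal inequality for sub-Gaussian variables gives
$$\mathfrak C_1\le4R\sqrt{2\log(2d)/N}+r\sqrt{S/N}.$$

Let $w=1+1/\log d\in(1,2]$, so that $\|t\|_w\le\|t\|_1\le e\|t\|_w$. The inequality of Ball, Carlen and Lieb [2] states that
$$\Big\|\frac{t+t'}2\Big\|_w^2+(w-1)\Big\|\frac{t-t'}2\Big\|_w^2\le\frac{\|t\|_w^2+\|t'\|_w^2}2.$$
Hence $\Phi(t)=\frac12e^2(\log d)\|t\|_w^2$ satisfies Assumption 6 with $D^2=\frac92e^2R^2\log d$. The stated $r$ then satisfies (3). ∎

### C.2 Proof of Proposition 1

We use indicators of subspaces, as in the lower bound of [6] for subsampled Hadamard matrices. Write $d=2^n$, and let $X$ be the vector of all characters of $\mathbb F_2^n$ evaluated at a uniform point.

The indicator of a subspace $V$ of codimension $j$ is an average of $2^j$ characters. So $f_V=R\mathbf 1_V$ has coefficients of $\ell_1$ norm $R$. There are at least $2^{j(n-j)}$ such subspaces, as one sees by counting graphs of linear maps. Two distinct ones satisfy $\|f_V-f_{V'}\|^2\ge R^22^{-j}$.

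Let $W=bU+RJ$, where $U$ is uniform on $[-1,1]$ and $J$ is independent of $U$ with $\mathbb P(J=k)=2^{-|k|}/3$ for $k\in\mathbb Z$. This noise is symmetric with density at least $1/(6b)$ on $[-b,b]$. Shifting it by $R$ multiplies its density by at most $2$. The Kullback–Leibler divergence of the sample under $f_V$ from the sample under $0$ is thus at most $N2^{-j}\log2$.

Take $j=\lceil\log_2(24N/(n\log_2N))\rceil$. For large $N$ we have $\frac13\log_2N\le j\le\log_2N\le n/2$, and so $N2^{-j}\le j(n-j)/4$. By Fano's inequality [27], any rule misidentifies a uniformly chosen $V$ with probability at least
$$1-\frac{N2^{-j}+1}{j(n-j)}\ge\frac12.$$
Apply this to the $f_V$ nearest to the estimator. A misidentification implies a squared error of at least $R^22^{-j}/4\ge R^2n\log_2N/(192N)$. ∎

### C.3 Proof of Theorem 5

Put $k_0=\delta^{-1/q}$. We have $|h(x)|\le\|h\|_{\mathcal H_K}K(x,x)^{1/2}$, and $\|h_f\|_{\mathcal H_K}\le4\rho$ on $F_\rho$. By the parallelogram identity, Assumption 6 holds with
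$$\Phi(f)=\tfrac12k_0^2\|f\|_{\mathcal H_K}^2,\qquad D^2=\tfrac92k_0^2\rho^2,\qquad M=4k_0\rho.$$
If $q=\infty$, then $\tau=0$. Otherwise,
$$\tau^2\le16\rho^2\,\mathbb E\big[K(X,X)\mathbf 1\{K(X,X)>k_0^2\}\big]\le16\rho^2k_0^{2-q}.$$
The last two terms in (3) are therefore at most $C\rho^2\delta^{1-2/q}$.

Let $\Sigma=\mathbb E[K(X,\cdot)\otimes K(X,\cdot)]$. This operator is trace class and its nonzero eigenvalues are those of the integral operator. Put $\nu=r^2/\rho^2$. For $f\in F^{(1)}$ we have $\langle h_f,(\Sigma+\nu)h_f\rangle_{\mathcal H_K}\le17r^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sup_{f\in F^{(1)}}\frac1N\sum_i\varepsilon_ih_f(X_i)\le r\Big(\frac{17}N\sum_k\frac{\lambda_k}{\lambda_k+\nu}\Big)^{1/2}.$$
The sum is at most $\int_0^\infty\min(1,x^{-1/p}/\nu)\,dx=\nu^{-p}/(1-p)$. So (3) holds as soon as
$$r^2\ge C_p\,\sigma^2\,\frac{(\rho/r)^{2p}+S}N\qquad\text{and}\qquad r^2\ge C\rho^2\delta^{1-2/q}.$$
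The stated $r$ satisfies both inequalities. They remain true when $(r,\rho)$ is replaced by $(ar,a\rho)$ with $a>1$. This replacement leaves $\lambda$ and $T$ unchanged and increases $\theta$, which proves the last claim. ∎

### C.4 Proof of Theorem 6

It suffices to give one example for each term and to use the example with the larger term.

**First term.** Let $d=\lceil(N\rho^2/b^2)^{p/(1+p)}\rceil$. Let $\mu$ be uniform on $d$ points, and let $K$ be diagonal with entries $d^{1-1/p}$. Then $(K,\mu)\in\mathcal K(p,q)$. Put $a^2=\rho^2d^{-1/p}$ and draw $f^*$ uniformly from $\{0,a\}^d$. Every such function has RKHS norm at most $\rho$.

A direct integration shows that the $\chi^2$ divergence between Cauchy laws of scale $b$ with centers at distance $a$ is $a^2/(2b^2)$. So changing one coordinate of $f^*$ changes the law of the sample by at most $Na^2/(2db^2)\le1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, any rule misidentifies each coordinate with probability at least $1/4$.

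Round $\tilde f$ to the nearest point of $\{0,a\}^d$. The fraction of wrong coordinates has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7>e^{-t}$. On that event,
$$\|\tilde f-f^*\|^2\ge\frac{a^2}{32}\ge\frac{2^{-1/p}}{32}\,\rho^{\frac{2p}{1+p}}\Big(\frac{b^2}N\Big)^{\frac1{1+p}}.$$

**Second term.** Let $m=(t\vee|\mathcal O|)/(2N)\le1/2$. On $\{0,1\}$, take $\mu(\{0\})=m$ and $K(0,0)=m^{-2/q}$, and let the other entries of $K$ vanish. Then $(K,\mu)\in\mathcal K(p,q)$. The functions $f_\pm=\pm\rho m^{-1/q}\mathbf 1_{\{0\}}$ have RKHS norm $\rho$.

If $t\ge|\mathcal O|$, then with probability $(1-m)^N\ge4^{-mN}=2^{-t}$ no observation falls at $0$. If $t<|\mathcal O|$, then with probability at least $1/2$ at most $|\mathcal O|$ observations fall at $0$, and the adversary replaces them all by $(1,0)$.

On these events the observed data have the same law under $f_+$ and $f_-$. For one of the two signs, the squared error is therefore at least $\|f_+\|^2=\rho^2m^{1-2/q}$ with probability at least $2^{-t-1}>e^{-t}$. ∎

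### C.5 Proof of Theorem 7

Both parts use one family of examples, indexed by a small $z>0$ and a large integer $d$. Put
$$m=\tfrac12(2z)^{1+s},\qquad k_0=(2z)^{-s/2},\qquad\nu=(d+1)^{-1/p}.$$
On $\{0,\dots,d\}$, let $\mu(\{0\})=m$ and $\mu(\{k\})=(1-m)/d$ for $k\ge1$. Let $K$ be diagonal, with $K(0,0)=k_0^2$ and $K(k,k)=d\nu$ for $k\ge1$.

The eigenvalues are $mk_0^2=z$ and $d$ copies of $(1-m)\nu$. For large $d$ we have $d\nu\le1/2$. Also $mk_0^q=1/2$ if $q<\infty$, and $k_0=1$ if $q=\infty$. So $(K,\mu)\in\mathcal K(p,q)$. Take $f^*=\rho k_0\mathbf 1_{\{0\}}$, which has RKHS norm $\rho$.

**(a)** Choose $z=N^{-1/(1+p+s)}/50$ and $d=\lfloor z^{-p}\rfloor-1$. Then $\nu\ge z$, and $z^{-p}/2\le d\le N$ for large $N$. Suppose that $r^2\le\rho^2z$.

The function $h=rm^{-1/2}\mathbf 1_{\{0\}}$ belongs to $H$, has norm $r$, and satisfies $P\mathcal L_{f^*+h}\le r\sqrt m$. Hence $A\ge r/\sqrt m$.

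All the functions $\sum_{k\ge1}\pm r\mathbf 1_{\{k\}}$ also belong to $H$. For $k\ge1$, the variable $\sum_i\varepsilon_i\mathbf 1\{X_i=k\}$ has second moment $v=(1-m)N/d\ge1/2$ and fourth moment at most $v+3v^2\le5v^2$. By Hölder's inequality its mean absolute value is at least $\sqrt{v/5}$. The Rademacher average of $H$ is thus at least $r\sqrt{d/(10N)}$.

The two hypotheses now imply $d\le10mN$. But $m\le2z^{1+s}$, so $d/(mN)\ge z^{-(1+p+s)}/(4N)\ge50/4$. This contradiction shows that $r^2>\rho^2z$.

**(b)** Choose
$$z=(\rho^{2-p}N)^{-1/(1+p+ps/2)},\qquad\lambda_*=2mk_0/\rho,\qquad d=\lfloor\lambda_*^{-p}\rfloor-1.$$
Then $\nu\ge\lambda_*$ and $d/N\asymp\rho^2z\to0$. Since $s<p$, we also have $mN\to\infty$. The RERM objective separates over the points of $\{0,\dots,d\}$.

With probability tending to one, at most $2mN$ observations fall at $0$. The optimality condition then gives $2\lambda|\hat f_\lambda(0)|/k_0^2\le2m$. So for every $\lambda\ge\lambda_*$ we have $|\hat f_\lambda(0)|\le\rho k_0/2$, and $\|\hat f_\lambda-f^*\|^2\ge\rho^2z/4$.

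For $\lambda\le\lambda_*$, put $n=N/d$ and $u_0=n^{-1/2}$. For $k\ge1$, the value $\hat f_\lambda(k)$ minimizes
$$u\mapsto\sum_{i:X_i=k}|W_i-u|+n(\lambda/\nu)u^2.$$
Almost surely, the derivative at $u_0$ is at most $2\sqrt n-\Xi_k$, where $\Xi_k=\sum_i\mathbf 1\{X_i=k\}\operatorname{sign}(W_i-u_0)$. Hence $\Xi_k>2\sqrt n$ implies $\hat f_\lambda(k)\ge u_0$ for all $\lambda\le\lambda_*$.

The summands of $\Xi_k$ are i.i.d. and bounded by one. Moreover $\mathbb E\Xi_k\ge-\sqrt n$, $\operatorname{Var}(\Xi_k)/n\to1$ and $n\to\infty$. By Lindeberg's central limit theorem, $\mathbb P(\Xi_k>2\sqrt n)\ge c_1$ for an absolute constant $c_1>0$ and large $N$.

So with probability at least $c_1/2$, this event occurs for a fraction at least $c_1/2$ of the indices $k$. Then $\|\hat f_\lambda-f^*\|^2\ge c_1d/(4N)\ge c\rho^2z$ for all $\lambda\le\lambda_*$. Intersecting with the event used for $\lambda\ge\lambda_*$ proves (b). ∎

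## Appendix D. Supplementary lemma

Bounds of the following type for sums of squares go back to [23, 15]. A version for smooth losses and general classes, with more logarithms, is in [24]. The use of one descent procedure to pay for all amplitude levels appears in the work of Burstein, Iosevich and Krause [7] on restricted isometries, and we claim no novelty for that device. We give a full proof because we need signed squares and a general function $\Phi$. Step 1 is the bound of [16].

**Lemma 4.** *Let $H\subset\mathbb R^N$ be convex with $0\in H$. Let $\Phi:H\to[0,D^2]$ satisfy*
$$\Phi\Big(\frac{h+k}2\Big)\le\frac{\Phi(h)+\Phi(k)}2-\frac{|h-k|_\infty^2}8\qquad(h,k\in H).\tag{10}$$
*For every $u>0$, with probability at least $1-e^{-u}$,*
$$\sum_i\varepsilon_ih_i|h_i|\le CD\,|h|_2\sqrt{\log(eN)+u}\qquad\text{for all }h\in H.$$

*Proof.* By scaling, assume $D=1$. Taking $k=0$ in (10) gives $|h|_\infty<3$. Put $J=\lceil\log(eN)\rceil$ and $a_j=2^{-j}$ for $1\le j\le J$, so that $a_J\le N^{-1/2}$.

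*Step 1: linear averages.* Let $\Phi^*(z)=\sup_{h\in H}\{\langle z,h\rangle-\Phi(h)\}$, and let $(e_i)$ be the canonical basis. By (10), for $t>0$,
$$\Phi^*(z+te_i)+\Phi^*(z-te_i)\le2\Phi^*(z)+\sup_{v\ge0}(tv-v^2/4)=2\Phi^*(z)+t^2.$$
Since $\Phi^*(0)\le0$, induction gives $\mathbb E\Phi^*(t\sum_{i\in I}\varepsilon_ie_i)\le t^2|I|/2$ for every $I\subset\{1,\dots,N\}$. Using $\Phi\le1$ and optimizing in $t$, we obtain
$$\mathbb E\sup_{h\in H}\sum_{i\in I}\varepsilon_ih_i\le\sqrt{2|I|}.\tag{11}$$

*Step 2: encoding the level sets.* For each nonempty convex $Q\subset H$, fix $k(Q)\in Q$ with $\Phi(k(Q))\le\inf_Q\Phi+a_J^2/8$.

Given $h\in H$, start from $Q=H$ and run stages $j=1,\dots,J$. In stage $j$, as long as $|h-k(Q)|_\infty>a_j$, pick an index $i$ and a sign $\omega$ with $\omega(h_i-k_i(Q))>a_j$. Record $(i,\omega,j)$ and replace $Q$ by
$$Q'=\{v\in Q:\omega(v_i-k_i(Q))>a_j\}.$$
This set is convex and contains $h$. Applying (10) to $v\in Q'$ and $k(Q)$ gives
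$$\Phi(v)\ge2\inf_Q\Phi-\Phi(k(Q))+a_j^2/4\ge\inf_Q\Phi+a_j^2/8.$$
So if stage $j$ makes $m_j$ records, then $\sum_jm_ja_j^2\le8$. With $n_j=m_1+\dots+m_j$, this yields
$$\sum_jn_ja_j^2\le\tfrac43\cdot8\le11.\tag{12}$$

At the end of stage $j$, let $I_j=\{i:|k_i(Q)|>2a_j\}$. Then
$$\{i:|h_i|>3a_j\}\subset I_j\subset\{i:|h_i|>a_j\},\qquad\text{and so}\qquad\sum_ja_j^2|I_j|\le\tfrac43|h|_2^2.\tag{13}$$
The records determine $I_j$. Hence, as $h$ ranges over $H$, the sets $I_j$ with $n_j=n$ form a deterministic family $\mathcal I_{j,n}$ of size at most $(2NJ)^n$.

*Step 3: one level.* Let
$$\psi_j(t)=\int_0^t2|v|\,\mathbf 1\{3a_j<|v|\le6a_j\}\,dv.$$
This function vanishes on $[-3a_j,3a_j]$, is $12a_j$-Lipschitz, and is bounded by $27a_j^2$ in absolute value. Fix $I$ and $x>0$. By contraction, (11) and the bounded differences inequality, with probability at least $1-e^{-x}$,
$$\sup_{h\in H}\sum_{i\in I}\varepsilon_i\psi_j(h_i)\le a_j\sqrt{2|I|}\,\big(12+27a_j\sqrt x\big).\tag{14}$$
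Apply this to every $j\le J$, $n\ge0$ and $I\in\mathcal I_{j,n}$, with $x=x_n=u+\log(2J)+n\log(4NJ)$. The failure probabilities sum to at most $e^{-u}$.

*Step 4: summing the levels.* For $|t|\le3$ we have $\big|t|t|-\sum_j\psi_j(t)\big|\le3a_J|t|$. These remainders contribute at most $3a_J\sqrt N|h|_2\le3|h|_2$.

By (13), $\psi_j(h_i)=0$ for $i\notin I_j$. On the event of Step 3, inequality (14) and the Cauchy–Schwarz inequality give
$$\sum_j\sum_i\varepsilon_i\psi_j(h_i)\le C\Big(\sum_ja_j^2|I_j|\Big)^{1/2}\Big(J+\sum_ja_j^2x_{n_j}\Big)^{1/2}.$$
By (12) and (13), the right-hand side is at most $C|h|_2\sqrt{\log(eN)+u}$. ∎
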